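# Sharp Stationarity Rates for Variable-Metric DC Algorithms in Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable-metric difference-of-convex (DC) algorithms treat a nonconvex quadratic program through a sequence of convex models. Assuming a compact initial level set, bounded metrics with a uniform curvature margin and a relative inner tolerance, Akoa proved an $O(N^{-1/2})$ best-stationarity bound and local linear convergence. We strengthen these conclusions for the same algorithm under the same hypotheses. With at most zero, one or two negative eigenvalues, the rates are $O(N^{-1})$, $O(N^{-2/3})$ and $O(N^{-1/2}/\log N)$, independently of the numbers of variables and constraints. They follow from one bound involving the three most negative eigenvalues. For every negative spectrum, exact steps with a uniform shift attain this bound up to an absolute constant; in particular, the order $N^{-1/2}$ is exact from three negative eigenvalues on. For arbitrary Hessians we prove an $O(P/N)$ bound, where $P$ counts the active sets visited, together with an explicit length bound and contraction factor. With one negative eigenvalue and exact solves, a rank-one correction with a sufficiently small residual shift improves the worst-case order from $N^{-2/3}$ to $N^{-1}$.

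**Keywords:** nonconvex quadratic programming; DC programming; iteration complexity; negative curvature; low-rank correction

**Mathematics Subject Classification:** 90C20, 90C26, 90C60

## 1 Introduction

We study the quadratic program

$$\min_{x\in\mathcal K}\ f(x)=\tfrac12x^\top Qx+q^\top x, \tag{1}$$

where $\mathcal K\subset\mathbb R^n$ is a nonempty polyhedron and the symmetric matrix $Q$ has $r$ negative eigenvalues. Global minimization is NP-hard already for $r=1$ [14]. DC algorithms (DCA) aim at a Karush–Kuhn–Tucker (KKT) point and repeatedly minimize a convex model with Hessian $Q+M_k$.

In Akoa's LazyIPDCA [2], the metric $M_k$ is a low-rank correction plus a scalar shift. Theorems 1 and 2 of [2] give an $O(N^{-1/2})$ bound on the best residual of $N$ accepted steps, convergence of the whole sequence, and a local linear rate with an unspecified factor. That bound does not reflect the number of negative eigenvalues or the form of the metric.

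Our analysis starts from the following observation. A slow run produces many nearly stationary points with different objective values. Two such points can differ substantially in value only if they are far apart in the negative eigenspace and have different active sets. The length of a slow run is therefore governed by a packing problem.

There are four contributions, all under the hypotheses of [2]. First, we bound the number of iterates with large residual in terms of the three most negative eigenvalues, which improves the order for $r\le2$. Second, we show that this bound is attained for every negative spectrum by exact steps with a uniform shift; see Table 1. Third, for every $Q$ we obtain the rate $O(P_N/N)$, where $P_N$ is the number of active sets visited. Its dependence on $P_N$ is sharp, and the argument also makes the total length and the local contraction factor explicit. Fourth, for $r=1$ we prove that correcting only the negative eigendirection can improve the worst-case order.

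**Table 1.** Order of the best residual for fixed algorithmic constants and level-set diameter, uniformly over dimensions, polyhedra and linear terms.

| Negative eigenvalues | Bound in [2] | Exact worst-case order (Theorems 1 and 3) |
|---|---|---|
| $r=0$ | $N^{-1/2}$ | $N^{-1}$ |
| $r=1$ | $N^{-1/2}$ | $N^{-2/3}$ |
| $r=2$ | $N^{-1/2}$ | $N^{-1/2}/\log N$ |
| $r\ge3$ | $N^{-1/2}$ | $N^{-1/2}$ |

### 1.1 Relation to earlier complexity and convergence results

For general smooth DC functions, the exponent $1/2$ is exact for DCA [1, 8]. Those analyses use the initial objective gap and do not exploit the inertia together with a bounded level set. The order $N^{-1}$ in the convex case is classical for gradient-type methods [13].

For quadratic programs, asymptotic linear convergence follows from the error bound of Luo and Tseng [11] or from the Kurdyka–Łojasiewicz (KL) framework [3]. Cuong, Lim and Yen [5] prove it for the proximal DCA whenever (1) has a solution. These results involve error-bound or KL constants of the instance. The global bounds below contain no such constant.

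Other algorithms can be faster when the nonconvexity is low-dimensional. Global searches beat gradient descent in fixed dimension [4, 7, 17]. Kontogiannis, Pagourtzis and Panageas [10] compute a local minimizer of (1) in polynomial time for $r=1$, and prove that approximate KKT points are CLS-hard to find for $r=2$. Our results concern the unmodified DC sequence.

Several ideas are borrowed. Counting near-critical values goes back to Yomdin [19], and its use for length bounds is related to [6, 9]. Lemma 2 is a quantitative relative of the Morse–Sard theorem for planar DC functions [15]. The lower bounds combine the idea of Whitney's example [18] with Hilbert-type curves, convex interpolation [16] and the Motzkin–Straus quadratic form [12].

Section 2 states the hypotheses, and Section 3 proves the packing estimate. Section 4 derives the rates, and Section 5 constructs the worst-case instances. The last two sections discuss scope and conclude.

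## 2 DC model and accepted steps

### 2.1 Hypotheses and notation

Let $F=f$ on $\mathcal K$ and $F=+\infty$ elsewhere, so that $\partial F(x)=Qx+q+N_{\mathcal K}(x)$ on $\mathcal K$. For a sequence $\{x_k\}\subset\mathcal K$, put $s_k=x_{k+1}-x_k$ and

$$\Phi_k(x)=F(x)+\tfrac12(x-x_k)^\top M_k(x-x_k).$$

The residual and the best residual are

$$G(x)=\operatorname{dist}(0,\partial F(x)),\qquad G_N=\min_{1\le k\le N}G(x_k).$$

The following hypotheses are those of [2].

**Assumption 1.**

- (C1) The set $\mathcal L_0=\{x:F(x)\le F(x_0)\}$ is compact.
- (C2) For constants $\mu,\overline M>0$, every metric satisfies $0\preceq M_k\preceq\overline MI$ and $Q+M_k\succeq\mu I$.
- (C3) For a constant $0\le\kappa<\mu/2$, every step admits $\xi_{k+1}\in\partial\Phi_k(x_{k+1})$ with $\|\xi_{k+1}\|\le\kappa\|s_k\|$.

Let $D>0$ bound the diameter of $\mathcal L_0$, and set

$$a=\mu/2-\kappa,\qquad L=2\overline M+\kappa+\kappa^2/a,\qquad \delta_k=F(x_{k-1})-F(x_k).$$

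For exact solves, $L=2\overline M$. The negative eigenvalues of $Q$ are $-\lambda_1\le\dots\le-\lambda_r$, with orthonormal eigenvectors $u_i$. For $i>r$ we put $\lambda_i=0$ and $u_i=0$. By (C2), $\lambda_1\le\overline M$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Step estimates

Expanding $f$ and using the definition of the normal cone gives

$$F(x)-F(x')\le\langle w,x-x'\rangle-\tfrac12(x-x')^\top Q(x-x') \tag{2}$$

for $x,x'\in\mathcal K$ and $w\in\partial F(x)$. The next lemma slightly refines the descent estimate of [2].

**Lemma 1 (Accepted steps).** *Under Assumption 1, every segment $[x_k,x_{k+1}]$ lies in $\mathcal L_0$. The vector $w_{k+1}=\xi_{k+1}-M_ks_k$ belongs to $\partial F(x_{k+1})$, and*

$$\delta_{k+1}\ge\tfrac12s_k^\top M_ks_k+a\|s_k\|^2,\qquad \|w_{k+1}\|^2\le L\delta_{k+1}. \tag{3}$$

*Moreover, $G(x_k)\le LD$ for $k\ge1$, and $\delta_k\le LD^2$ for $k\ge2$.*

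*Proof.* Strong convexity and (C3) give $\Phi_k(x_k)-\Phi_k(x_{k+1})\ge a\|s_k\|^2$, which is the first inequality. By convexity, $F\le\Phi_k\le F(x_k)$ on the segment. The inclusion follows from the sum rule, and Cauchy–Schwarz gives

$$\|w_{k+1}\|\le(\overline M\,s_k^\top M_ks_k)^{1/2}+\kappa\|s_k\|\le(2\overline M+\kappa^2/a)^{1/2}\,\delta_{k+1}^{1/2}.$$

Also $\|w_k\|\le(\overline M+\kappa)D\le LD$. For $k\ge2$, inequality (2) at $x_{k-1}$ yields $\delta_k\le(\overline M+\kappa)D^2+\overline MD^2/2\le LD^2$. □

We group the steps by their decrease. For $t\ge1$, write $\delta=LD^2/t^2$ and define

$$\mathcal I_t=\{k\ge2:\ \delta\le\delta_k<4\delta\}.$$

For $k<k'$ in $\mathcal I_t$, Lemma 1 gives

$$\|w_k\|\le 2LD/t=2t\delta/D,\qquad F(x_k)-F(x_{k'})\ge\delta. \tag{4}$$

It also gives, for $T\ge1$,

$$\{k\ge2:\ G(x_k)\ge LD/T\}\subset\bigcup_{j\ge0,\ 2^j\le T}\mathcal I_{T/2^j}. \tag{5}$$

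## 3 A planar packing estimate

Unit separation alone allows about $A_1A_2$ points in a large $A_1\times A_2$ rectangle. The ordered separation produced by (2) is stronger and saves two logarithms.

**Lemma 2 (Square-root separated sequences).** *Let $z_1,\dots,z_S$ lie in a planar rectangle with sides $A_1\ge A_2\ge0$. If $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then*

$$S\le C\Big(1+A_1+\frac{A_1A_2}{\log^2(2+A_2)}\Big).$$

*Proof.* If $A_2\le4$, unit separation gives $S\le C(1+A_1)$. The case $S\le1+A_2$ is trivial. Assume therefore that $4<A_2<S-1$. Define

$$d(y)=\min_i\|y-z_i\|,\qquad \phi(y)=\min_i\{i+4\|y-z_i\|^2\}.$$

If $i$ attains the second minimum and $j$ the first, then

$$4\|y-z_i\|^2\le j-i+4d^2\le\|z_i-z_j\|^2+4d^2\le2\|y-z_i\|^2+6d^2.$$

Thus $\|y-z_i\|\le\sqrt3\,d$. It follows that $\phi(z_j)=j$ and that $\|\nabla\phi\|\le14d$ almost everywhere.

For an open interval $I\subset[1,S]$, let $E_l(I)=\{y:\phi(y)\in I,\ d(y)\le2^l\}$. For $l\ge1$ with $4^l\le S-1$, put

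$$\alpha_l=2^{-l}\inf_{|I|=4^l}\big(\operatorname{area}E_l(I)\big)^{1/2}.$$

An interval of length 4 contains some $(j-1,j+1)$, and $|\phi-j|<1$ on the disc of radius $1/4$ about $z_j$. Hence $\alpha_1\ge1/5$.

Let $I^+\subset[1,S]$ have length $3\cdot4^l$ and middle third $I$. Define $g$ as the product of two piecewise linear cutoffs. The first, a function of $d$, equals one for $d\le2^l$ and zero for $d\ge2^{l+1}$. The second, a function of $\phi$, equals one on $I$ and zero outside $I^+$. Then $g=1$ on $E_l(I)$, $g=0$ outside $E_{l+1}(I^+)$, and $\|\nabla g\|\le15\cdot4^{-l}d$ almost everywhere.

The planar Gagliardo–Nirenberg–Sobolev inequality $\|g\|_{L^2}\le\|\nabla g\|_{L^1}$, valid for compactly supported Lipschitz functions, gives

$$\int_{E_{l+1}(I^+)}2^{-l}d\ \ge\ 4^l\alpha_l/15.$$

An interval $J\subset[1,S]$ of length $4^m$, with $m>l$, contains $4^{m-l-1}$ disjoint intervals of length $3\cdot4^l$. Hence

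$$\int_{E_{l+1}(J)}2^{-l}d\ \ge\ 4^m\alpha_l/60.$$

Sum over $1\le l<m$. All domains lie in $E_m(J)$, and $\sum_{l:\,d\le2^{l+1}}2^{-l}d\le4$ pointwise. Therefore

$$\alpha_m^2\ge\frac1{240}\sum_{l=1}^{m-1}\alpha_l,$$

and induction gives $\alpha_m\ge m/960$.

Take $m=\lfloor\log_4A_2\rfloor\ge1$. Since $2^{m+1}\le A_2$, the set $\{d\le2^m\}$ has area at most $4A_1A_2$. It contains $\lfloor(S-1)/4^m\rfloor$ disjoint sets $E_m(J)$, each of area at least $4^m\alpha_m^2$. Thus $(S-1)m^2\le CA_1A_2$. □

## 4 Convergence and rates

### 4.1 Dependence on the negative spectrum

Put $\ell_i=\lambda_i/L$ and define

$$\Upsilon(T)=T+\sqrt{\ell_1}\,T^{3/2}+\frac{\sqrt{\ell_1\ell_2}\;T^2}{\log^2\!\big(2+\frac{\ell_2T}{1+\ell_3T}\big)}. \tag{6}$$

**Theorem 1 (Spectral stationarity complexity).** *Under Assumption 1, for every $T\ge1$,*

$$\#\{k\ge1:\ G(x_k)\ge LD/T\}\le C\,\Upsilon(T). \tag{7}$$

*Consequently, for every $N\ge1$,*

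$$G_N\le CLD\cdot\begin{cases}N^{-1},& r=0,\\ N^{-2/3},& r=1,\\ N^{-1/2}/\log(2+N),& r=2,\\ N^{-1/2},& r\ge3.\end{cases} \tag{8}$$

*Proof.* Fix $t\ge1$ and list $\mathcal I_t$ as $k_1<k_2<\cdots$. This set is finite because $F$ is bounded below. The points

$$y_i=\big(\sqrt{\lambda_1}\,u_1^\top x_{k_i},\ \sqrt{\lambda_2}\,u_2^\top x_{k_i}\big)$$

lie in a rectangle with sides $\sqrt{\lambda_1}D$ and $\sqrt{\lambda_2}D$. For $i<j$, inequalities (2) and (4) give

$$(j-i)\delta\le F(x_{k_i})-F(x_{k_j})\le2t\delta+\tfrac12\lambda_3D^2+\tfrac12\|y_i-y_j\|^2.$$

Let $p=\lceil4t+\ell_3t^2\rceil$. Since $\lambda_3D^2=\ell_3t^2\delta$, the first two terms on the right sum to at most $p\delta/2$. Hence $\|y_i-y_j\|^2\ge(j-i)\delta$ whenever $j-i\ge p$.

The points $y_1,y_{1+p},y_{1+2p},\dots$, divided by $\sqrt{p\delta}$, therefore satisfy Lemma 2 with $A_i=t\sqrt{\ell_i/p}$. This yields

$$\#\mathcal I_t\le C\Big(p+t\sqrt{\ell_1p}+\frac{\sqrt{\ell_1\ell_2}\,t^2}{\log^2(2+A_2)}\Big).$$

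Here $A_2^2$ is within a factor 5 of $\ell_2t/(1+\ell_3t)$, so the last term is at most $C\Upsilon(t)$. The first two are at most $C(t+\sqrt{\ell_1}\,t^{3/2}+\sqrt{\ell_1\ell_3}\,t^2)$. If $\ell_3>0$, then

$$\sqrt{\ell_3/\ell_2}\le\frac{C}{\log^2(2+\ell_2/\ell_3)},\qquad \frac{\ell_2t}{1+\ell_3t}\le\frac{\ell_2}{\ell_3},$$

so $\sqrt{\ell_1\ell_3}\,t^2\le C\Upsilon(t)$ as well. Thus $\#\mathcal I_t\le C\Upsilon(t)$.

The inequality

$$\log(2+2^jx)\le(1+j)\log(2+x)\qquad(x,j\ge0) \tag{9}$$

gives $\Upsilon(T/2^j)\le(1+j)^22^{-j}\Upsilon(T)$. Summing over (5), and adding the index $k=1$, proves (7).

If $G_N>0$, take $T=LD/G_N\ge1$ to obtain $N\le C\Upsilon(T)$. For $r=0$, $r=1$ and $r\ge3$, use $\Upsilon(T)\le T$, $2T^{3/2}$ and $CT^2$, respectively. For $r=2$, apply (9) with $2^j=1/\ell_2$ to get $\Upsilon(T)\le CT^2/\log^2(2+T)$. This gives first $T\ge c\sqrt N$ and then $T\ge c\sqrt N\log(2+N)$. □

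For $r\ge3$, the coefficient of $T^2$ in (6) tends to $\sqrt{\ell_1\ell_2}/\log^2(2+\lambda_2/\lambda_3)$. A gap after the first or second negative eigenvalue therefore still reduces the bound.

### 4.2 Dependence on the active sets

Call a face of $\mathcal K$ *visited* by $x_k$ if $x_k$ lies in its relative interior. Let $P_N$ be the number of faces visited by $x_1,\dots,x_N$, that is, the number of distinct active sets. Put $P=\sup_NP_N<\infty$. The *reduced Hessian* of a face is the quadratic form $Q$ restricted to its direction space.

**Theorem 2 (Active-set rate, length and linear convergence).** *Under Assumption 1, for every symmetric $Q$ and every $N\ge1$,*

$$G_N\le\frac{7P_NLD}{N},\qquad \sum_{k\ge0}\|s_k\|\le D+(8n+4)\,PD\sqrt{L/a}. \tag{10}$$

*The sequence converges to a KKT point $x^\star$. Let $\sigma$ be the least positive eigenvalue among the reduced Hessians of the faces visited infinitely often, with $\sigma=+\infty$ if there is none. Set $\chi=L/(L+2\sigma)$ and $\Delta_k=F(x_k)-F(x^\star)$. Then, for all sufficiently large $k$,*

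$$\Delta_{k+1}\le\chi\Delta_k,\qquad \|x_k-x^\star\|\le\frac{\sqrt{\Delta_k/a}}{1-\sqrt\chi}. \tag{11}$$

*Proof.* Normal vectors at a relative interior point of a face are orthogonal to that face. Since $f$ is quadratic, two iterates visiting the same face satisfy

$$F(x_k)-F(x_{k'})=\tfrac12\langle w_k+w_{k'},\,x_k-x_{k'}\rangle.$$

For $k,k'\in\mathcal I_t$, the right side is at most $2t\delta$ by (4). The values are $\delta$-separated, so each face receives at most $1+2t\le3t$ indices of $\mathcal I_t$. If $G_N>0$, then (5) with $T=LD/G_N$ gives $N\le1+6P_NT\le7P_NT$. This proves the first bound.

For the length, fix a visited face. In orthonormal eigencoordinates of its reduced Hessian, $f$ is a constant plus a sum of at most $n$ univariate quadratics $\varphi_i$. The $i$th coordinates of the iterates on this face lie in an interval $J_i$ of length at most $D$.

Take $t=2^j$, $j\ge0$, and put $\varepsilon_j=2LD/t$. An iterate on the face with index in $\mathcal I_t$ has its $i$th coordinate in the interval $J_i\cap\{|\varphi_i'|\le\varepsilon_j\}$. The values of such iterates thus differ by at most

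$$\omega_j=\sum_i\int_{J_i\cap\{|\varphi_i'|\le\varepsilon_j\}}|\varphi_i'|.$$

Summing a geometric series under the integrals gives $\sum_j\omega_j/\varepsilon_j\le2nD$. There are at most $1+4L\omega_j/\varepsilon_j^2$ such iterates. By (3), each is reached by a step of length at most $\varepsilon_j/\sqrt{aL}$. These steps have total length at most

$$\frac1{\sqrt{aL}}\sum_{j\ge0}\Big(\varepsilon_j+\frac{4L\omega_j}{\varepsilon_j}\Big)\le(4+8n)D\sqrt{L/a}.$$

The classes $\mathcal I_{2^j}$ cover all nonzero steps after the first, and $\|s_0\|\le D$. Summing over faces completes (10). Hence $x_k$ converges. Since $w_k\to0$ and $\partial F$ has a closed graph, the limit is a KKT point.

For large $k$, the iterate $x_k$ visits a face that is visited infinitely often. This face contains $x^\star$, and the gradient of $f$ along it vanishes at $x^\star$ because $w_k\to0$. With $B$ its reduced Hessian and $v=x_k-x^\star$,

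$$\Delta_k=\tfrac12v^\top Bv\le\frac{\|Bv\|^2}{2\sigma}\le\frac{\|w_k\|^2}{2\sigma}\le\frac{L}{2\sigma}(\Delta_{k-1}-\Delta_k).$$

This is the first part of (11). The second follows by summing $\|s_j\|\le\sqrt{\Delta_j/a}$ over $j\ge k$. □

Thus a run can keep its best residual at order $N^{-1/2}$ only by visiting at least order $\sqrt N$ different active sets.

### 4.3 Effect of a rank-one correction

**Proposition 1 (Residual scalar shift).** *Let Assumption 1 hold with $r=1$ and $M_k=\beta_ku_1u_1^\top+\rho_kI$, where $\beta_k\ge0$ and $0\le\rho_k\le\rho\le\overline M$. With $\theta=\sqrt{(2\rho+\kappa^2/a)/L}\le1$,*

$$G_N\le CLD\,\big(N^{-1}+\theta^{1/3}N^{-2/3}\big).$$

*Proof.* The component of $w_k$ orthogonal to $u_1$ has norm at most $(\rho_{k-1}+\kappa)\|s_{k-1}\|$. By (3) and Cauchy–Schwarz, this is at most $\theta\sqrt{L\delta_k}$. Put $v_k=t\,u_1^\top x_k/D$. For $k,k'\in\mathcal I_t$, inequality (2) and $\lambda_1\le L/2$ give

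$$F(x_k)-F(x_{k'})\le\delta\big(2\theta t+2|v_k-v_{k'}|+\tfrac14|v_k-v_{k'}|^2\big).$$

Let $h=\sqrt{1+\theta t}$. By (4), an interval of length $h$ contains $v_k$ for at most $5h^2$ indices of $\mathcal I_t$. All $v_k$ lie in an interval of length $t$, so

$$\#\mathcal I_t\le5h^2(1+t/h)\le C(t+\sqrt\theta\,t^{3/2}).$$

If $G_N>0$, then (5) with $T=LD/G_N$ gives $N\le C(T+\sqrt\theta\,T^{3/2})$, which is the claim. □

## 5 Worst-case instances

### 5.1 Long separated paths

Write $\vartheta(u)=\min\{u,u^2\}$ for $u\ge0$.

**Lemma 3 (Path construction).** *Let $A_1\ge A_2\ge A_3\ge0$ with $A_1\ge1$, and put $B_i=\max\{1,A_i\}$. There is a unit-speed path $\pi:[0,S]\to\prod_i[0,A_i]$, made of edges of $\mathbb Z^3$, such that $S\ge1$ and*

$$S\ge\frac{c\,A_1B_2}{\log^2(2+B_2/B_3)},\qquad \|\pi(s)-\pi(s')\|^2\ge c\,\vartheta(|s-s'|). \tag{12}$$

*Proof.* We build paths $\Gamma_l$ from the origin to $(b_l,0,0)$, each contained in a box $R_l$. Let $\Gamma_0$ be the unit segment and $b_0=m_0=1$. The $i$th side of $R_0$ is 1 if $A_i\ge1$, and 0 otherwise. Define

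$$g_l=\lceil\sqrt{m_l}\rceil,\quad b_{l+1}=2b_l+g_l,\quad d_l=\#\{i:A_i\ge b_{l+1}\},\quad m_{l+1}=2^{d_l}m_l.$$

Stop with $\pi=\Gamma_l$ when $d_l=0$. Otherwise, since $d_l$ is nonincreasing, the first $d=d_l$ sides of $R_l$ equal $b_l$. In these coordinates, split $[0,2]^d$ into unit cubes labelled by their lowest corners, and use the following orders.

| $d$ | Cubes | Gates |
|---|---|---|
| 1 | 0, 1 | 0, 1, 2 |
| 2 | 00, 01, 11, 10 | 00, 01, 11, 21, 20 |
| 3 | 000, 010, 011, 001, 101, 111, 110, 100 | 000, 010, 011, 012, 112, 212, 211, 210, 200 |

Gates $i$ and $i+1$ are adjacent corners of cube $i$. Scale by $b_l$, and use a symmetry of the cube to place in each one a copy of $\Gamma_l$ joining its gates. Translate the cube labelled $\nu$ by $g_l\nu$, and reconnect consecutive copies by segments of length $g_l$. The result is $\Gamma_{l+1}$. The first $d$ sides of its box equal $b_{l+1}$, and the others are unchanged.

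Since $b_{l+1}\ge g_l\ge\sqrt{m_{l+1}/8}$, we have $\sqrt{m_l}\le3b_l$ and $b_{l+1}\le8b_l$. Since $\sum_lg_l/m_l\le C$, the length of $\Gamma_l$ lies between $m_l$ and $Cm_l$.

*Separation.* Call the copies and connecting segments the pieces of $\Gamma_{l+1}$. In the first $d$ coordinates, nonconsecutive pieces lie in disjoint products of intervals with endpoints in $\{0,b_l,b_l+g_l,b_{l+1}\}$. Their distance is at least $\min\{b_l,g_l\}\ge c\sqrt{m_{l+1}}$. The same bound separates an endpoint of $\Gamma_{l+1}$ from every piece not containing it. Induction therefore proves the second inequality of (12), with an absolute constant $c_1\le1$, when one of the points is an endpoint.

For two general points, use induction if they lie in one copy, and the preceding bound if they lie in nonconsecutive pieces. The case of one segment is immediate. In the remaining case, $z$ lies in a copy and $z'$ in a segment attached to it at a corner $o$. The segment points out of the box, so

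$$\|z-z'\|^2\ge\|z-o\|^2+\|o-z'\|^2.$$

The endpoint estimate and $\vartheta(u+v)\le4\vartheta(u)+4\vartheta(v)$ give the constant $c_1/4$. No loss accumulates in the induction.

*Length.* The ratios $\varrho_l=b_l/\sqrt{m_l}$ satisfy $\varrho_{l+1}\le2^{1-d_l/2}(\varrho_l+1)$. They stay bounded while $d_l=3$. They increase by at most one at each stage with $d_l=2$, and there are at most $1+\log_2(B_2/B_3)$ such stages. At the first index $l_*$ with $d_{l_*}\le1$, we thus have

$$B_2/8\le b_{l_*}\le B_2,\qquad m_{l_*}\ge cB_2^2/\log^2(2+B_2/B_3).$$

Suppose that $j$ stages with $d_l=1$ follow. Then $g_{l_*+i}\le6\cdot2^{i/2}b_{l_*}$, so $A_1/8\le b_{l_*+j}\le C2^jB_2$. Hence $S\ge2^jm_{l_*}\ge c(A_1/B_2)m_{l_*}$. □

### 5.2 Sharpness for every negative spectrum

**Theorem 3 (Matching lower bound).** *Let $r\ge0$, $1\ge\lambda_1\ge\dots\ge\lambda_r>0$ and $T\ge1$. There is an instance of (1) with $\max\{6,r+3\}$ variables, negative eigenvalues $-\lambda_1,\dots,-\lambda_r$ and $\operatorname{diam}\mathcal K\le10$, together with a point $x_0\in\mathcal K$, such that exact steps with $M_k=2I$ satisfy*

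$$G(x_k)\ge c/T\qquad\text{for }1\le k\le c\,\Upsilon(T).$$

*Here Assumption 1 holds with $\mu=1$, $\overline M=2$ and $\kappa=0$, so that $L=4$.*

*Proof.* We use six variables. Eigenvalues beyond the third are supplied by extra variables fixed at zero. Put $A_i=\sqrt{\lambda_iT}$.

If $A_1<1$, then $\Upsilon(T)\le CT$. Fix all variables at zero except one variable $y\in[0,1]$, with objective $-y/T$. Starting from zero, the steps have length $1/(2T)$, and $G(x_k)=1/T$ for $k<2T$. Assume from now on that $A_1\ge1$.

*A smooth curve.* Take $\pi$ from Lemma 3 and set $z(s)=\omega^{-1}\int_s^{s+\omega}\pi$, where $\omega\le1/2$ is a small absolute constant. Then $\|z'\|\le1$, and $z'$ is $C$-Lipschitz. The curve $z$ inherits the separation in (12). For $|s-s'|\ge1/2$, this follows from $\|z-\pi\|\le\omega$. For $|s-s'|\le1/2$, at most one right-angle corner is involved, so $\|z(s)-z(s')\|\ge|s-s'|/\sqrt2$.

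Define $H=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3,0,0)$ and

$$\gamma(s)=\big(z_1(s)/A_1,\ z_2(s)/A_2,\ z_3(s)/A_3,\ \cos s,\ \sin s\big)\in[-1,1]^5.$$

If $A_i<1$, then $z_i\equiv0$ and the quotient is read as zero. Thus $\|\gamma'\|\le2$ and $\gamma'$ is $C$-Lipschitz. With $\|p\|_H^2=p^\top Hp$,

$$\|\gamma(s)-\gamma(s')\|_H^2\ge(c/T)\,\vartheta(|s-s'|). \tag{13}$$

*Interpolation.* Let $h=c_0/T$, where $c_0\le1/4$ is fixed below, and let $N=\lfloor(S-\omega)/h\rfloor$. By (12),

$$N\ge\frac{c\,TA_1B_2}{\log^2(2+B_2/B_3)}\ge c\,\Upsilon(T).$$

Indeed, the middle term is at least $cTA_1$, which dominates the first two terms of (6). It dominates the third because $\ell_2T/(1+\ell_3T)=A_2^2/(4+A_3^2)$ is at least $(B_2/B_3)^2/5$ when $A_2\ge1$, while $B_2=B_3$ otherwise.

Set

$$p_k=\gamma(kh),\qquad g_k=2(p_{k-1}-p_k),\qquad v_k=-2h\int_0^{kh}\|\gamma'\|^2.$$

For distinct $j,k\in\{1,\dots,N\}$,

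$$v_k-v_j+\langle g_k,p_j-p_k\rangle=2h\int_{kh}^{jh}\Big\langle\gamma'(s)-\frac{p_k-p_{k-1}}h,\ \gamma'(s)\Big\rangle\,ds.$$

The integrand has absolute value at most $C\min\{1,|j-k|h\}$, so the right side is at most $Ch\,\vartheta(|j-k|h)$. By (13), a sufficiently small absolute $c_0$ ensures

$$v_k+\langle g_k,p_j-p_k\rangle-\tfrac12\|p_j-p_k\|_H^2<v_j. \tag{14}$$

Define the convex polyhedral function

$$\psi(p)=\max_{1\le k\le N}\big\{v_k+\tfrac12\|p_k\|_H^2+\langle g_k+Hp_k,\,p-p_k\rangle\big\}.$$

By (14), only the $k$th piece is active at $p_k$. Hence $\nabla\psi(p_k)-Hp_k=g_k$, and $p_k$ is the unique minimizer of the strongly convex function

$$\psi(p)-\tfrac12\|p\|_H^2+\|p-p_{k-1}\|^2. \tag{15}$$

*The quadratic program.* For small $\zeta>0$, take

$$\mathcal K=\{(p,\tau):\ p\in[-2,2]^5,\ \zeta\psi(p)\le\tau\le1\},\qquad f(p,\tau)=\tau/\zeta-\tfrac12\|p\|_H^2,$$

and $x_0=(p_0,\zeta\psi(p_0))$. Then $\operatorname{diam}\mathcal K\le10$. Every model is increasing in $\tau$ on $\mathcal K$, so the iterates have the form $x_k=(\tilde p_k,\zeta\psi(\tilde p_k))$. The point $\tilde p_k$ minimizes over the box the function (15), with $\tilde p_{k-1}$ in place of $p_{k-1}$, plus $\zeta^2(\psi(p)-\psi(\tilde p_{k-1}))^2$.

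By induction, $\tilde p_k\to p_k$ as $\zeta\to0$ for each $k\le N$. For small $\zeta$, exactly one constraint is therefore active at $x_k$, and

$$G(x_k)=\min_{\nu\ge0}\big\|\big(\nu\nabla\psi(p_k)-H\tilde p_k,\ (1-\nu)/\zeta\big)\big\|\ \longrightarrow\ \|g_k\|.$$

The last two coordinates of $\gamma$ give $\|g_k\|\ge4\sin(h/2)>h$. Hence $G(x_k)\ge c_0/T$ for $1\le k\le N$ once $\zeta$ is small enough. □

Since $\Upsilon(\alpha T)\le\alpha^2\Upsilon(T)$ for $\alpha\ge1$, Theorem 3 matches (7) up to an absolute constant. Taking $\lambda_1=\dots=\lambda_r=1$ gives all four orders in Table 1.

For $r=1$ and every $N$, there is thus an instance on which the shift $2I$ has $G_N\ge cN^{-2/3}$. On the same instance, exact steps with $M_k=u_1u_1^\top+N^{-2}I$ have $G_N\le C/N$ by Proposition 1.

### 5.3 Sharpness of the active-set rate

**Proposition 2 (Linear dependence on the active sets).** *Fix the constants of Assumption 1. Let $n\ge4$ and $N$ satisfy $a\max\{1,L\}\,n^2\le25N$. There are an instance on the unit simplex of $\mathbb R^n$, with $\|Q\|\le3$, and a starting point from which every sequence satisfying Assumption 1 has*

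$$P_N\le32n,\qquad G_N\ge\frac{an}{800N}.$$

*Proof.* Let $\eta=an/(500N)$, so that $\max\{1,L\}\,\eta n\le1/20$. Take $x_0=e_1$ and, writing $x^i$ for coordinates,

$$f(x)=-\tfrac12\|x\|^2-\sum_ix^ix^{i+1}-\eta\sum_i i\,x^i.$$

Then $\partial_if=-(x^{i-1}+x^i+x^{i+1})-\eta i$, with missing coordinates read as zero. If $x\ne e_n$ and $i$ is the first index in its support, then $e_{i+1}-e_i$ is a feasible direction with derivative at most $-\eta$. Hence $G(x)\ge\eta/\sqrt2$.

On the simplex, $f=-\frac12+\sum_{j\ge i+2}x^ix^j-\eta\sum_ii\,x^i$. The total decrease is thus at most $\eta n$. On $\mathcal L_0$, the partial sums $m_i=\sum_{j\le i}x^j$ satisfy

$$m_{i-1}(1-m_i)\le\eta n\le1/20. \tag{16}$$

For each odd $i<n$, a path in $\mathcal L_0$ from $e_1$ to $e_n$ contains a point with $m_i=1/2$. There (16) forces $x^i,x^{i+1}\ge0.4$. These points are pairwise at least $0.4$ apart, so the path has length at least $0.4(\lfloor n/2\rfloor-1)\ge n/20$. By (3), the first $N$ steps have total length at most $\sqrt{N\eta n/a}<n/20$. They cannot reach $e_n$, which proves the bound on $G_N$.

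At an iterate $x_k$ with $k\ge1$, choose $i$ with $m_{i-1}\le1/2\le m_i$. By (16), coordinates $i-1,i,i+1$ carry mass at least $0.8$. A positive coordinate $j$ with $|j-i|\ge3$ would give $\partial_jf-\partial_if>1/2$, and hence $G(x_k)^2>1/8$. This contradicts $G(x_k)^2\le L\eta n\le1/20$. Every support therefore lies in five consecutive indices, and $P_N\le32n$. □

## 6 Discussion

For $r\ge3$, the exponent in [2] cannot be improved uniformly over polyhedra. Theorem 2 gives order $1/N$ on each fixed polyhedron, but $P$ is bounded a priori only by the number of faces, which can be exponential in the number of constraints. Our bounds use the diameter $D$. The bound of [2] uses the initial objective gap, remains valid, and can be smaller when that gap is small.

The instances of Theorem 3 have singular Hessians, large linear coefficients and a number of constraints that grows with $T$. They establish the worst case of the class in Assumption 1 and leave room for better metric rules, as Proposition 1 shows for $r=1$. When the dimension and $r$ may grow, Proposition 2 with $n$ of order $\sqrt N$ shows that no rule with fixed constants in Assumption 1 improves on $N^{-1/2}$.

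As in [2], the results count accepted outer steps of the certified method. They do not cover fixed absolute inner tolerances, and they do not assert that the limit is a local minimizer.

## 7 Conclusion

Under Assumption 1, the worst-case stationarity complexity of variable-metric DC algorithms for quadratic programs is governed by the three most negative eigenvalues. The order $N^{-1/2}$ improves uniformly over polyhedra exactly when there are at most two negative eigenvalues. For arbitrary Hessians, counting active sets gives an $O(P_N/N)$ bound and an explicit form of whole-sequence linear convergence. With one negative eigenvalue and exact solves, a rank-one correction with a small residual shift has a better worst-case order than a fixed uniform shift.
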